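# Behavioral Shaping in High Dimensions: Convexity Is Worth a Square Root

Claude

*Autonomous unpublished manuscript*

## Abstract

In shaped search, a teacher leads an agent to a target of measure $1/R$ by rewarding a gradually shrinking sequence of sets. Shaping reduces the number of trials from order $R$ to order $\log R$ when the sets are intervals, and it can be useless when they are not convex. We determine what convexity provides when behaviors have many degrees of freedom. For convex sets under a high-dimensional Gaussian measure, the optimal number of trials is $R^{1/2+o(1)}$. We give an agent that attains this rate on every convex shaping sequence. We also construct convex shaping sequences on which every agent needs $\Omega(\sqrt R)$ trials. The lower bound holds for ordinary volume as well, and even if all stages of training are available at once.

**Keywords:** shaping; convexity; membership queries; high-dimensional search

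## Introduction

A trainer cannot reward a behavior that never occurs. The classical remedy is to reward successive approximations to it (Skinner, 1938). Chhabra, Stefankovic, and Jacobs (2007) modeled this practice as a search through nested reward regions. They proved an exponential speedup for intervals, showed that it disappears for unions of two intervals, and proposed convexity as the property that matters.

Their companion article supported this proposal with an agent for arbitrary convex bodies in $\mathbb R^d$ (Chhabra, Jacobs, & Štefankovič, 2007). That agent uses random walks, and its cost is polynomial in $d$. When $d$ is large, the guarantee is no better than the $R$ trials of blind guessing. It therefore leaves open whether the benefit of shaping comes from convexity or from low dimension.

This paper has two aims. The first is to show that convexity still gives a quadratic speedup when the dimension is far larger than $R$. The second is to show that it gives no more.

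Consider why a convex set might be hard to hit. Almost all Gaussian mass lies in a thin spherical shell. The set may occupy a small region of the shell, of measure $p_1$. Its surface may also be finely pitted, so that it contains only a fraction $p_2$ of that region. Then $p_1p_2\ge1/R$. If $p_1\ge R^{-1/2}$, the agent can guess at random slightly below the shell, underneath the pits. If $p_2\ge R^{-1/2}$, it can afford to average over the pits and explore the region by a random walk. The teacher's best reply is to balance the two factors, and to conceal the region behind pits that cannot be circumvented.

Our work is related to recent membership-query lower bounds for optimization and rounding (Vempala, 2026; Liu, Peng, Stepin, & Tang, 2026). Those bounds are polynomials in $d$ for other tasks, whereas ours is exponential in the number of shaping stages. Our construction starts from the random bodies of Nazarov (2003). Chen, De, Nadimpalli, Servedio, and Waingarten (2024) used the fact that distant queries meet different facets of such a body, and Liu et al. hid a direction among random facets. We stack such bodies at many scales. Our agent combines the proximal sampler (Lee, Shen, & Tian, 2021; Gopi, Lee, & Liu, 2022), random slices analyzed by hypercontractivity (Klartag & Regev, 2011), and the enlarged ellipsoids used heuristically in nested sampling (Mukherjee, Parkinson, & Liddle, 2006).

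We first recall the model, then present the agent, and finally prove the lower bound.

## Formal Model

**Definition 1** (Convex shaped search). *Let $\mu$ be a probability measure on $\mathbb R^d$, let $\gamma\in[1/2,1)$, and let $k=\lceil\log_{1/\gamma}R\rceil$. An instance consists of closed convex sets $S=S_0\supseteq\dots\supseteq S_k=T$ with $\mu(S_i)=\gamma^i$ for $i<k$ and $\mu(T)=1/R$.*

The agent knows $\mu,S,\gamma,R$ and may be randomized. It queries the membership oracles of the $S_i$ and may never return to an earlier one. Its *regret* is the expected number of queries until it finds a point of $T$. Only queries are counted.

Throughout, $\gamma$ is fixed, $R$ is large, and $\ell=\ln R$. We write $Q$ for the upper tail function of a standard normal variable, and $\mu_C$ for $\mu$ conditioned on $C$. Distances between laws are in total variation.

We use the following standard facts, in which $\mu$ is the standard Gaussian measure.

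**(F1)** Marginals of log-concave functions are log-concave, and $\mu(\eta B+(1-\eta)A)\ge\mu(B)^\eta\mu(A)^{1-\eta}$ (Prékopa, 1973). On convex sets, $Q^{-1}(\mu(\cdot))$ is convex under Minkowski combinations (Ehrhard, 1983).

**(F2)** Translating a set by $v$ changes $Q^{-1}(\mu(\cdot))$ by at most $|v|$, by the Neyman–Pearson lemma. The derivative of $-\ln Q(h)$ is positive, increasing, and at most $1+\max(h,0)$.

**(F3)** Let $C$ be closed and convex, and let $\mu_C$ have mean $\bar x$ and covariance $\Sigma$, with eigenvalues $\lambda_i$. Then $\Sigma\preceq I$ (Brascamp & Lieb, 1976), and $C$ contains $\bar x+\Sigma^{1/2}u$ whenever $|u|\le1$ (Liu et al., 2026, Lemma 2.1). Since Gaussians maximize entropy for a given covariance,
$$|\bar x|^2+\sum_i(\lambda_i-1-\ln\lambda_i)\le2\ln(1/\mu(C)).$$

**(F4)** A log-concave vector in $\mathbb R^N$ with mean zero and identity covariance has density at most $O(N)^{N/2}$. Its coordinates have fourth moments $O(1)$ (Lovász & Vempala, 2007).

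**(F5)** A Gaussian with covariance $s^2I$ falls within distance $r$ of the boundary of a given convex set with probability $O(d^{1/4}r/s)$ (Ball, 1993).

**(F6)** Suppose a random measure $\hat\pi$ has total mass $W$ and its expectation is a probability measure $\pi$. Then a point drawn from $\hat\pi/W$ has law within $\mathbb E|W-1|$ of $\pi$. Indeed, $|\hat\pi(B)/W-\hat\pi(B)|\le|W-1|$.

## Finding a Point in a Convex Set

In this section $\mu$ is standard Gaussian. The map $x\mapsto Q(x_1)$ turns the interval examples of Chhabra, Stefankovic, and Jacobs into examples with slabs. Thus the regret can be $\Omega(R)$ for a convex target without shaping, and also for shaping without convexity. When both are present, the agent can do better.

**Theorem 1.** *If $\mu$ is standard Gaussian and $\ln d\le R^{o(1)}$, there is an agent with regret at most $R^{1/2+o(1)}$ on every convex shaped search problem.*

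We need two tools. The first measures a set whose smallness is partly due to a few thin directions. The second is a walk whose speed does not depend on $d$.

Both use dilation. Call $z$ an *anchor* of $C$ if $|z|\le D$ and $C$ contains the ball of radius $1/D$ about $z$. Here $D$ is a known bound with $dR^5\le D\le(dR)^{O(1)}$. The oracle for $C$ also answers queries about
$$C(\alpha)=z+\alpha(C-z).$$
We have $\mu(C(3D^2))\ge3/4$. Put $\alpha_0=1-D^{-3}$. If $\mu(C)\ge R^{-4}$, then $\mu(C(\alpha_0))\ge\mu(C)/2$, because this contraction moves $\mu$ by $O(D^{-2})$.

Suppose $Z(\alpha)$ is nondecreasing and log-concave, with values in $[e^{-\kappa},1]$ for $\alpha\ge\alpha_0$. Multiplying $\alpha-\alpha_0$ by $1-1/\kappa$ reduces $Z$ by a factor of at most $e$. We can therefore descend from $3D^2$ to $1$ in $O(\kappa\ln D)$ such steps, shortening the last. We call this sequence the *$\kappa$-schedule*.

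### Measuring a thin set

Let $X$ be a $d\times m$ standard Gaussian matrix, and let $\nu$ be uniform on the unit sphere of $\mathbb R^m$. The next lemma says that a random slice has the right measure and that, in suitable coordinates, its covariance is not carried by rare points.

**Lemma 1.** *Let $C$ be closed and convex with $\mu(C)\ge R^{-4}$, and put $A=\{a:Xa\in C\}$. Let $0<\delta<1/2$ and $m\ge(\ell/\delta)^c$, where $c$ is a large constant. Then $\mathbb E|\nu(A)/\mu(C)-1|\le\delta$. With probability at least $1-\delta$, we have $\nu(A)=(1\pm\delta)\mu(C)$, and some invertible affine map $\Psi$ satisfies*
$$\operatorname{Cov}_{\nu_A}(\Psi)\succeq I/2,\qquad\mathbb E_{\nu_A}|\Psi|^4\le4m^2.$$

*Proof.* Let $\bar x,\Sigma$ be the moments of $\mu_C$. By (F3), $|\bar x|^2+\|\Sigma-I\|_F^2=O(\ell)$. Let $U$ be spanned by the eigenvectors with eigenvalue at most $1-c_0$, for a small constant $c_0$. Then $\dim U=O(\ell)$. Define
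$$\psi(x)=\Sigma^{-1/2}P_U(x-\bar x),\qquad\Psi(a)=\big(\psi(Xa),\sqrt m\,\Pi a\big),$$
where $P_U$ and $\Pi$ project onto $U$ and $\ker(P_UX)$. Almost surely $\Psi$ is an affine bijection onto $U\times\ker(P_UX)$.

For a function $q$ with Hermite expansion $\sum_rq_r$, and for $j\in\{0,1,2\}$, put
$$M_j(q)=\int q(Xa)(\sqrt m\,a)^{\otimes j}\,d\nu(a).$$
Let $\tau=a\cdot a'$ for independent $a,a'\sim\nu$. Orthogonality gives
$$\mathbb E\|M_j(q_{>j})\|_F^2=m^j\sum_{r>j}\|q_r\|_2^2\,\mathbb E\tau^{r+j}.$$
The term $r=j+1$ vanishes by symmetry. Hypercontractivity gives $\sum_r\ell^{-r}\|q_r\|_2^2\le\|q\|_{1+1/\ell}^2$ (Nelson, 1973). Splitting at $|\tau|=1/\ell$ and using $\mathbb E\tau^{2j+2}=O(m^{-j-1})$, we obtain
$$\mathbb E\|M_j(q_{>j})\|_F^2\le O(\ell^4/m)\|q\|_{1+1/\ell}^2+2m^2e^{-m/(2\ell^2)}\|q\|_2^2.\tag{1}$$

Let $p=1_C/\mu(C)$. For $q=p$, $p\psi_i$, or $p\psi_i\psi_{i'}$, (F4) gives $\|q\|_{1+1/\ell}=O(1)$ and $\|q\|_2^2=O(R^4)$. As $M_0(p)=\nu(A)/\mu(C)$, the claims about $\nu(A)$ follow from (1).

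Below, $\approx$ denotes an operator-norm error of at most $(\ell/\delta)^{O(1)}/\sqrt m$. By (1) and Markov's inequality, all these estimates hold together with probability $1-\delta/2$.

First, $M_0(p\psi)\approx0$ and $M_0(p\psi\psi^\top)\approx I$. Second,
$$M_1(p\psi_i)\approx X^\top\mathbb E_{\mu_C}[\psi_i(x)x]/\sqrt m.$$
The expectation lies in $U$, so $\Pi$ annihilates the right side. Hence the first block of $\operatorname{Cov}(\Psi)$ is $\approx I$ and the off-diagonal blocks are $\approx0$.

For the last block, put $G=\Sigma-I+\bar x\bar x^\top$ and $B=X^\top GX-(\operatorname{tr}G)I$. Then $p_2(Xa)=a^\top Ba/2$, and integration over the sphere gives
$$M_1(p)\approx\frac{X^\top\bar x}{\sqrt m},\qquad M_2(p)\approx I+\frac{B+\frac12(\operatorname{tr}B)I}{m+2}.$$
The variable $\operatorname{tr}B$ has mean zero and variance $2m\|G\|_F^2$, so its contribution is $\approx0$. The terms in $\bar x$ cancel, up to the same error, when we subtract $M_1(p)M_1(p)^\top$. On $\ker(P_UX)$ the covariance is therefore
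$$\approx I+\frac{X^\top\Delta X-(\operatorname{tr}\Delta)I}{m+2},\qquad\Delta=(\Sigma-I)P_{U^\perp}.$$
By the Hanson–Wright inequality and a net of the sphere (Vershynin, 2018), the numerator has norm $O(m\|\Delta\|+\sqrt m\|\Delta\|_F)$ with probability $1-2e^{-m}$. Since $\|\Delta\|\le c_0$, this block is at least $3I/4$.

Finally, $|\sqrt m\,\Pi a|^4\le m^2$, and Markov's inequality gives $\mathbb E_{\nu_A}|\psi|^4\le m^2$ with the required probability. □

For a subspace $V$, let $\varphi_V(C)$ be the supremum of the density on $V$ of the marginal of the unnormalized measure $1_C\mu$. For $V=\{0\}$ it equals $\mu(C)$. It can be much larger than $\mu(C)$ when $C$ is thin along $V$.

> **Algorithm 1** Measuring and sampling $C$, given an anchor, an accuracy $\delta$, and a budget $n$.
>
> 1. Let $C_0\supseteq\dots\supseteq C_J=C$ be the dilates along the $5\ell$-schedule. Draw $X$, with $m$ a large fixed power of $\ln(dR)/\delta$. Set $E_0=\mathbb R^m$.
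> 2. For $j=0,\dots,J$, draw $n$ points $a$ from $\nu$ conditioned on $E_j$, and accept those with $Xa\in C_j$. If fewer than $m^4$ are accepted, stop with $\hat\mu=0$. Otherwise let $E_{j+1}$ be the covariance ellipsoid of the first $m^4$ accepted points, centered at their mean and enlarged $m^2$ times.
> 3. Return $\hat\mu=\nu(E_J)\times(\text{last acceptance rate})$, and the first point $Xa$ accepted in the last round.

**Lemma 2.** *Algorithm 1 makes at most $n(\ln dR)^{O(1)}$ queries, and always $\mathbb E\hat\mu\le\mu(C)$. Suppose that $\mu(C)\ge R^{-4}$ and that some subspace $V$ of dimension $N\le2\ell$ satisfies*
$$n\ge(\ln(dR)/\delta)^{c(N+1)}/\varphi_V(C),$$
*where $c$ is a large constant. Then $\hat\mu=(1\pm\delta)\mu(C)$ with probability $1-\delta$, and the returned point has law within $\delta$ of $\mu_C$.*

*Proof.* Put $A_j=\{a:Xa\in C_j\}$ and $\nu_j=\nu_{A_j}$. We have $\mathbb E[\hat\mu\mid X]\le\nu(A_J)$, which gives the bound on $\mathbb E\hat\mu$.

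Apply Lemma 1 to each $C_j$ with accuracy $\delta/(100J)$, obtaining maps $\Psi_j$. By (F1) and the choice of schedule, $\nu_{j+1}\le3\nu_j$.

We show by induction that $\nu_j(E_j)\ge1-m^{-3}$. By Cauchy–Schwarz and the fourth-moment bound, deleting mass $m^{-3}$ changes $\operatorname{Cov}(\Psi_j)$ by $O(m^{-1/2})$. By Chebyshev's inequality, with probability $1-O(1/m)$ the $m^4$ sampled values of $\Psi_j$ have covariance at least $I/4$ and mean of norm $O(\sqrt m)$. Covariance ellipsoids commute with affine maps, so
$$E_{j+1}\supseteq\{|\Psi_j|\le m^2/4\}.$$
The complement has $\nu_j$-mass $O(m^{-6})$, and hence $\nu_{j+1}$-mass below $m^{-3}$. Thus errors do not accumulate.

Next we bound the acceptance rate. Let $\Gamma$ be the covariance of $P_Vx$ under $\mu_{C_j}$, and let $\chi(x)$ be $P_Vx$ normalized to mean zero and identity covariance. By (F4),
$$\sqrt{\det\Gamma}\le O(N)^{N/2}\mu(C_j)/\varphi_V(C).$$
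By Markov's inequality, except with probability $O((N+1)/m)$, all $m^4$ samples satisfy $|\chi(Xa)|\le m^3$. Then $|\chi(Xa)|\le2m^5$ throughout $E_{j+1}$. Another application of Markov's inequality gives, except with probability $1/m$,
$$\nu(E_{j+1})\le m\,\mu\{|\chi|\le2m^5\}\le m(4m^5)^N\sqrt{\det\Gamma}.$$
Since $\nu(E_{j+1}\cap A_{j+1})\ge\mu(C_j)/4$, the acceptance probability is at least $\varphi_V(C)m^{-O(N+1)}$. In round zero it is at least $1/2$.

The assumed budget therefore supplies enough points in every round, and estimates the last acceptance probability to relative error $\delta/4$. For our choice of $m$, the failure probabilities sum to less than $\delta/2$. The claim about the returned point follows from (F6) and Lemma 1. □

### A walk that ignores the dimension

**Lemma 3.** *Let $H_0=0$, and let $H_1,\dots,H_J$ be nonnegative, convex, and $L$-Lipschitz, with $L\ge1$. Put $Z_j=\int e^{-H_j}d\mu$ and $\pi_j=e^{-H_j}\mu/Z_j$. Suppose $\pi_{j+1}\le3\pi_j$. For $0<\varepsilon<1/2$ there is $\delta=(\varepsilon/JL)^{O(1)}$ such that $\pi_J$ can be sampled within $\varepsilon$ using $1/\delta$ calls to any evaluator with the following property. For each $j$, and each $y$ outside a set of $\mu$-measure $\delta\min_iZ_i$, it returns $e^{-H_j(y)}$ to within $\delta(e^{-H_j(y)}+Z_j)$ with probability $1-\delta$.*

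*Proof.* The proximal sampler with step $\eta=L^{-2}$ moves from $y$ to $u\sim N(y,\eta I)$. It then draws a point from
$$N\big(u/(1+\eta),\,\eta I/(1+\eta)\big)$$
reweighted by $e^{-H_j}$. This chain is reversible for $\pi_j$, whose Poincaré constant is at most $1$ by the Brascamp–Lieb inequality. It therefore contracts $\chi^2$-divergence by $(1+\eta)^{-2}$ per step (Chen, Chewi, Salim, & Wibisono, 2022, Theorem 4).

Start from $\pi_j$, run $M$ steps, and select one visited point with weight $e^{H_j-H_{j+1}}$. The average of $d\pi_{j+1}/d\pi_j$ along the run has variance $O(L^2/M)$. By (F6), the selected point has law within $O(L/\sqrt M)$ of $\pi_{j+1}$.

Implement each reweighted draw by selecting among $M'$ independent Gaussian candidates with weights $e^{-H_j}$. Gaussian concentration bounds the relative variance of a weight by $e^2$, so (F6) gives error $O(1/\sqrt{M'})$. Choose $M$, and then $M'$, polynomial in $JL/\varepsilon$ so that all these errors sum to at most $\varepsilon/2$.

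For the evaluation errors, compare each step with the ideal process. There every evaluated point has density at most $1/Z_j$ relative to $\mu$, so it is exceptional with probability at most $\delta$. The weight of the current point is at least $\sqrt\delta Z_j$ except with probability $\sqrt\delta$. So is the mean candidate weight given $u$, because the law of $u$ is biased by this weight. Each selection law therefore changes by $O(\sqrt\delta)$ whenever the average weight is at least half its mean. That condition fails with probability $O(L^2/M)$ or $O(1/M')$ in the two kinds of selection. A sufficiently small polynomial $\delta$ completes the proof. □

### Following the teacher

*Proof of Theorem 1.* By skipping oracles, we may assume there are $O(\ell)$ concepts, each with at least a quarter of the measure of its predecessor. Let $K\supseteq K'$ be consecutive ones. Given an anchor of $K$, the agent uses the oracle for $K$ to prepare a list of candidates, and then tests them against $K'$. For $K=\mathbb R^d$, samples from $\mu$ serve as the list.

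**Choosing a scale.** Put $t_0=\ln\ln(dR)=o(\ell)$. Let $N(t)$ count the eigenvalues of $\operatorname{Cov}(\mu_{K'})$ below $e^{-2t}$. By (F3), $N(t)\le2\ell$ for $t\ge1$, and the sum of $tN(t)$ over $t=1,2,4,\dots$ is at most $4\ell$. The number of powers of two in $[t_0,\sqrt{t_0\ell}]$ tends to infinity. One of them therefore satisfies $t(N(t)+1)=o(\ell)$, uniformly in $K'$. The agent tries them all, and we analyze this one.

Let $V$ be the span of the corresponding eigenvectors, and put
$$N=N(t),\quad w=e^{-t},\quad\sigma=w/\ell^2,\quad\rho=\sqrt{1-\sigma^2},\quad P=\ln(dR)/w.$$
Then $P^{O(N+1)}=R^{o(1)}$. The agent does not need to know $V$.

Write a Gaussian point as $x=\rho y+\sigma\xi$, with $y,\xi\sim\mu$ independent, and let $s=P_V\xi$. Let $K^+$ be the Minkowski sum of $K'$ and the ball of radius $w/\ell$ in $V^\perp$.

**Case 1: $\Pr(\rho y+\sigma s\in K^+)\ge R^{-1/2}$.** Let $\bar x$ be the mean of $\mu_{K'}$. By (F3) and convexity,
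$$(1-1/\ell)K^++\bar x/\ell\subseteq K'.$$
Hence $(1-1/\ell)\rho y\in K'$ whenever $\rho y\in K^++\bar x/(\ell-1)$.

For some fixed $s$ with $|s|\le\ell$, the set $\{y:\rho y+\sigma s\in K^+\}$ has measure at least $R^{-1/2}/2$. These two sets of values of $y$ differ by a translation of length $O(\ell^{-1/2})$. By (F2), the blind guess $(1-1/\ell)\rho y$ lands in $K'$ with probability $\Omega(R^{-1/2})$.

**Case 2: $\Pr(\rho y+\sigma s\in K^+)<R^{-1/2}$.** Define the local quantities
$$f_\alpha(y)=\mu\Big(\frac{K(\alpha)-\rho y}\sigma\Big),\qquad\varphi_\alpha(y)=\varphi_V\Big(\frac{K(\alpha)-\rho y}\sigma\Big).$$
Define $f',\varphi'$ in the same way from $K'$. For $\alpha\ge1$ we have $f_\alpha\ge f'$ and $\varphi_\alpha\ge\varphi'$. We proceed in four steps.

*Step 1: much of $K'$ is locally cheap to measure.* Let $G(y,s)=\Pr(x\in K'\mid y,s)$. If $\rho y+\sigma s\notin K^+$, the successful values of $P_{V^\perp}\xi$ form a convex set at distance at least $\ell$ from the origin. In that event $G\le Q(\ell)$. Therefore
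$$\Pr(G<R^{-1/2}/8\mid x\in K')\le1/8+RQ(\ell)\le1/4.$$
Given $x$, the vector $\xi$ has law $N(\sigma x,\rho^2I)$. So (F3) gives $\mathbb E[|s|^2\mid x\in K']\le N+1$, and $|s|^2>4(N+1)$ has conditional probability at most $1/4$. The event $f'(y)<1/(4R)$ also has conditional probability at most $1/4$.

Consequently, for $\varphi_*=R^{-1/2}e^{-O(N+1)}$, the set
$$A=\{y:\varphi'(y)\ge\varphi_*,\ f'(y)\ge1/(4R)\}$$
satisfies
$$\int_Af'\,d\mu\ge\mu(K')/4,\qquad\mu(A)\ge1/(4R).\tag{2}$$

*Step 2: almost every point with large $f_\alpha$ is cheap.* For $\alpha\ge1$, choose a quantile $q_\alpha\ge1/(4R)$ such that
$$\mu(f_\alpha>q_\alpha)\le\mu(A)/4\le\mu(f_\alpha\ge q_\alpha).$$
Let $\eta=\ell^{-4}$ and $0<\epsilon<1$. We claim that
$$B=\{y:f_\alpha(y)\ge\epsilon q_\alpha,\ \varphi_\alpha(y)<(\epsilon\eta^N)^2\varphi_*\}\quad\text{has}\quad\mu(B)\le4^{-\ell^4}.\tag{3}$$

Let $F(y,\cdot)$ be the marginal density on $V$ whose integral is $f_\alpha(y)$ and whose supremum is $\varphi_\alpha(y)$. It is jointly log-concave by (F1). Take $y\in B$ and $y'\in A$, and put $y''=\eta y+(1-\eta)y'$. For any $s'\in V$,
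$$f_\alpha(y'')=\eta^N\int F(y'',\eta s+(1-\eta)s')\,ds\ge\eta^NF(y',s')^{1-\eta}\int F(y,s)^\eta\,ds.$$
Use $F(y,s)^\eta\ge F(y,s)\varphi_\alpha(y)^{\eta-1}$ and take the supremum over $s'$. This gives
$$f_\alpha(y'')\ge\eta^Nf_\alpha(y)\big(\varphi_*/\varphi_\alpha(y)\big)^{1-\eta}>q_\alpha.$$
By (F1), $\mu(B)^\eta\mu(A)^{1-\eta}\le\mu(A)/4$, which proves (3).

*Step 3: the agent can walk among these points.* Let $\beta=\ell^2$. For multiples $b$ of $1/\beta$ in $[0,2\sqrt\ell]$, define
$$H_{\alpha,b}(y)=\beta\max\{Q^{-1}(f_\alpha(y))-b,\,0\}.$$
By (F1) this is jointly convex in $(y,\alpha)$. By (F2) it is $(\beta/\sigma)$-Lipschitz in $y$. Let $Z_{\alpha,b}$ and $\pi_{\alpha,b}$ be as in Lemma 3.

Since $\int f_\alpha\,d\mu=\mu(K(\alpha))$, we have $Z_{3D^2,0}\ge1/2$. Also $f_{\alpha_0}\ge1/(4R)$ on a set of measure at least $1/(4R)$, so $Z_{\alpha_0,0}\ge e^{-\ell^3}$. Starting from $\mu$, first keep $b=0$ and lower $\alpha$ along the $\ell^3$-schedule. Then keep $\alpha=1$ and raise $b$ in steps of $1/\beta$. Each law is at most three times its predecessor.

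We verify the evaluator condition of Lemma 3 at every stage with $Q(b)\ge q_\alpha/256$. This includes all stages with $b=0$. Take $\varepsilon=\ell^{-2}$ in that lemma, so that $\delta=P^{-O(1)}$. Estimate $f_\alpha(y)$ by Algorithm 1 with accuracy $\delta_1=\delta/\ell^3$, and substitute the estimate into $e^{-H}$. For $|y|\le dR$, the anchor of $K$ supplies an anchor of the local set. Declare exceptional all larger $y$, and the set (3) with $\epsilon=\delta_1^2$. Their total measure is below $\delta e^{-\ell^3}$. For the remaining $y$ there are two possibilities.

- Suppose $f_\alpha(y)\ge\delta_1^2q_\alpha$. Then Lemma 2 applies with budget $\sqrt R\,P^{O(N+1)}$. By (F2), the weight has relative error $O(\beta\delta_1)\le\delta$.
- Otherwise, Markov's inequality shows that the estimate is at most $\delta_1q_\alpha$ with probability $1-\delta_1$. Put $\theta=\min(Q(b),q_\alpha)$, and let $\omega$ be the weight when $f_\alpha=\theta$. Both the estimate and the true value are below $\theta/e$. By (F2), both weights are at most $\omega e^{-\Omega(\ell^{3/2})}$. This is less than $\delta Z_{\alpha,b}$, since $Z_{\alpha,b}\ge\omega\mu(A)/4$.

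Thus the agent can sample $\pi_{1,b}$ within $\ell^{-2}$, using $R^{1/2+o(1)}$ queries, whenever $Q(b)\ge q_1/256$.

*Step 4: some choice of $b$ hits $K'$.* Markov's inequality gives $q_1\le4\mu(K)/\mu(A)\le16\mu(K')/\mu(A)$. Together with (2), this yields
$$\int_{\{f_1\ge q_1/128\}}f'\,d\mu\ge\mu(K')/8.$$
This region is covered by $O(\ell)$ layers $\{Q(b)\le f_1\le4Q(b)\}$ with $Q(b)\ge q_1/256$. On one of them the integral of $f'$ is $\Omega(\mu(K)/\ell)$. On that layer $H_{1,b}=0$, and
$$Z_{1,b}\le\mu(f_1\ge Q(b)/e)+e^{-\Omega(\ell^{3/2})}\le3\mu(K)/Q(b).$$

Draw $y$ from $\pi_{1,b}$. Use Algorithm 1 to draw $\xi$ conditioned on $\rho y+\sigma\xi\in K$. The resulting point lies in $K'$ with probability at least
$$\frac1{Z_{1,b}}\int_{\text{layer}}\frac{f'}{f_1}\,d\mu-O(\ell^{-2})=\Omega(1/\ell).$$

The agent does not know which case holds, so it prepares for both.

> **Algorithm 2** Passing from an anchor of $K$ to an anchor of $K'$.
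>
> 1. For every scale $t$, list $\ell^2\sqrt R$ blind guesses as in Case 1.
> 2. For every $t$ and $b$, list $\ell^3$ independent candidates as in Case 2, always with the budget of Step 3.
> 3. Discard candidates of norm above $dR$. Add $N(0,\varsigma^2I)$ noise to each of the others, where $\varsigma=(dR)^{-c}$ for a large constant $c$.
> 4. Query $K'$ at the candidates and return the first one rewarded.

The successful points counted above have, in the ideal process, density at most $R^{O(1)}$ times that of a Gaussian with variance between $1/2$ and $1$. Discarding long vectors therefore changes their success probabilities negligibly. By (F5), so does adding the noise. Hence some candidate is rewarded with probability $1-R^{-3}$.

By (F5) again, with probability $1-O(R^{-3})$ no perturbed candidate lies within $\varsigma/(dR^4)$ of the boundary of $K'$. The returned point is then an anchor, with the same bound $D$ at every iteration.

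All $O(\ell)$ iterations together use $R^{1/2+o(1)}$ queries and succeed with probability at least $1-1/R$. After a failure the agent tests samples from $\mu$ against the last oracle. This adds at most one to the expected regret. □

## Convexity is Not Enough

We now show that the exponent $1/2$ cannot be lowered. The teacher first builds a *sieve* of shallow cuts at many scales, with finer cuts masking coarser ones. To evade a coarse cut, the agent must move so far that all its work at finer scales is lost. Behind the sieve, the teacher shifts the remaining mass in a secret direction.

**Theorem 2.** *There is a constant $c$ such that the following holds for $d\ge\exp(c\ln^3R)$. Let $\mu$ be standard Gaussian or uniform on the unit ball. Then every agent has regret $\Omega(\sqrt R)$ on some convex shaped search problem. This remains true if each query returns the answers of all the oracles.*

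*Proof.* For both measures, the direction $u=x/|x|$ is uniform. There is also a radius $\varrho$ such that the shell $(1-\zeta)\varrho\le|x|\le\varrho$ has mass at least $1-\zeta$, where $\zeta=O(d^{-1/3})$. For the ball, take $\varrho=1$.

**The sets.** Let $i_*$ be the largest integer with $\gamma^{i_*}\ge R^{-1/2}$. Put
$$\tau_i=\min(i,i_*)\big(\ln(1/\gamma)-1/R\big),\qquad\Lambda=\tau_{i_*}.$$
Then $R^{-1/2}\le e^{-\Lambda}\le3R^{-1/2}$. Set
$$L=\lceil\ell^2\rceil,\quad\lambda=\Lambda/L,\quad r_j=R^{3(L+1-j)},\quad a_j=r_1^{-2}R^{-3j}.$$

For $j=1,\dots,L$, the *cuts of level $j$* form an independent Poisson process of pairs $(\tau,b)$ in $((j-1)\lambda,j\lambda]\times\mathbb R^d$. Its intensity is $d\tau\otimes N(0,I)/Q(r_j)$. We call $\tau$ the birth time of the cut, and
$$e_b(u)=r_j(b\cdot u-r_j)$$
its depth in direction $u$. Let $A(\tau)$ consist of the points with $|x|\le\varrho$ that satisfy
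$$|x|\big(1+a_je_b(u)\big)\le\varrho\tag{4}$$
for every cut born by time $\tau$. The left side is $(1-a_jr_j^2)|x|+a_jr_j\,b\cdot x$, which is convex. So $A(\tau)$ is convex.

Independently draw $v\sim N(0,I)$. For $|t|\le\ell$, let $B(t)$ be the set defined by
$$|x|\big(1+a_{L+1}(t-v\cdot u)\big)\le\varrho.\tag{5}$$
It is convex for the same reason, and it shrinks as $t$ grows.

**Their measures.** We claim that with probability $1-o(1)$, for all $i$ and all $|t|\le\ell$,
$$\big|\mu(A(\tau_i)\cap B(t))-e^{-\tau_i}Q(t)\big|\le R^{-5}.\tag{6}$$

Fix $i$ and $t$. Consider the cone of directions in which $v\cdot u\ge t$ and no cut born by $\tau_i$ has positive depth. Its expected measure is exactly $e^{-\tau_i}Q(t)$.

For two directions with $|u\cdot u'|\le1/2$, the expected number of cuts with positive depth in both is at most $\Lambda\max_jQ(2r_j/\sqrt3)/Q(r_j)\le e^{-R}$. The pair $(v\cdot u,v\cdot u')$ is within $O(|u\cdot u'|)$ of an independent pair. Hence the measure of the cone has variance $O(d^{-1/2}+e^{-R})$.

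Within the shell, the cone and $A(\tau_i)\cap B(t)$ differ only where $t-v\cdot u$ or some $e_b(u)$ lies in $(0,\zeta']$, with $\zeta'=2\zeta/a_{L+1}$. Their symmetric difference thus has expected measure $O(\ell\zeta')$. For $c$ large, $\zeta'\le R^{-30}$. Chebyshev's and Markov's inequalities now give error $O(R^{-6})$ simultaneously on a grid of spacing $R^{-6}$ in $t$. Monotonicity gives (6).

**The shaping sequence.** Assume (6), and define $t_*$ by $Q(t_*)=5R^{-1/2}$. Starting from $t_0=-\ell$, choose increasing $t_i\le\ell$ so that
$$S_i=A(\tau_i)\cap B(t_i)$$
has measure exactly $\gamma^i$, for $1\le i\le k-2$.

Such a choice exists because the measure is continuous in $t$. For $i\le i_*$, (6) shows that it exceeds $\gamma^i$ at $t_{i-1}$ and is below $\gamma^i$ at $-t_*$. In particular, $t_i\le-t_*$ for these $i$. For $i>i_*$, it equals $\gamma^{i-1}$ at $t_{i-1}$ and is at most $2R^{-5}$ at $\ell$.

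By (6), $Q(t_{k-2})\le(4+o(1))R^{-1/2}$, so $t_{k-2}\ge t_*+1/\ell$. Every shell point of $S_{k-2}$ therefore lies in the halfspace
$$\{x:v\cdot x\ge t_*\varrho\}.\tag{7}$$
Intersecting with this halfspace removes mass at most $\zeta$. Do so, and continue raising $t$ to obtain $S_{k-1}$ and $T$ with their prescribed measures.

**A simulated teacher.** Say that a direction is *stopped at level $j$* if some cut of that level has depth at least $1/R$ there. Fix a deterministic agent making $n\le\sqrt R$ queries. Run it against simulated oracles that answer according to $A(\tau_i)$ for $i\le k-2$, and answer no for $i\ge k-1$. A query at the origin is assigned an arbitrary direction.

Suppose every query direction in this run is stopped at some level and satisfies $|v\cdot u|<t_*$. Then all simulated answers are correct:

- For $i\le i_*$, constraint (5) follows from $|x|\le\varrho$.
- For $i_*<i\le k-2$, it follows from (4) for the stopping cut, since $a_L/R\ge a_{L+1}(\ell+t_*)$.
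- For $i\ge k-1$, a query with $|x|\le\varrho$ fails (7).

The real run is then identical and never meets $T$. The simulated run is independent of $v$, so the condition on $v$ fails with probability at most $10n/\sqrt R$. It remains to show that
$$\Pr(\text{some query is stopped at no level})=O(n/\sqrt R)+o(1).\tag{8}$$

**Reduction to $n$ dimensions.** Orthonormalize the queries as they arrive, adding an arbitrary new basis vector when necessary. Simulated answers depend only on the birth times and on the coordinates of the vectors $b$ in the basis built so far. Given these, the coordinates along the next basis vector are independent standard normals. We may therefore assume that the queries and the Poisson processes live in $\mathbb R^n$.

The chi-squared tail bound shows that the expected number of level-$j$ cuts with $|b|^2>r_j^2+R$ is at most
$$O(r_j)\big(e(r_j^2+R)/n\big)^{n/2}e^{-R/2}\le e^{-R/3}.$$
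Delete these cuts. This changes the run with probability $o(1)$.

Every remaining cut has depth at most $R/2$. Moreover, $e_b(u)>0$ implies $|b-r_ju|\le\sqrt R$. Put $\theta_j=2\sqrt R/r_j$ and $\theta_0=0$. We obtain three properties.

(a) Two directions in which the same level-$j$ cut has positive depth are within $\theta_j$ of each other.

(b) If a level-$j$ cut has $e_b(u)\ge2/R$ and $|u'-u|\le n\theta_{j-1}$, then $e_b(u')\ge1/R$. Indeed, $\Delta=r_j|u'-u|\le2R^{-2}$, and the depth falls by at most $\sqrt R\,\Delta+\Delta^2/2$.

(c) In a direction stopped at level $j$, the stopping constraint implies all constraints of later levels, because $a_j/R\ge a_{j+1}R/2$.

**Counting clusters.** A query *reaches* level $j$ if it is not stopped at an earlier level. For each query, go through the levels it reaches in order, and reveal all cuts there with positive depth in its direction. By (c), this determines every simulated answer.

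Call a query *fresh at level $j$* if it reaches that level and its direction is more than $\theta_j$ from those of all earlier queries that did. By (a), it examines an unrevealed part of the Poisson process. The expected number of cuts there with depth at least $2/R$ is $\lambda(1-O(1/R))$, by (F2). Given the past, it therefore meets such a cut with probability at least
$$p=\lambda(1-O(1/\ell)).$$
Let $F_j$ count the fresh queries at level $j$, and let $D_j$ count those that meet such a cut. Then $\mathbb ED_j\ge p\,\mathbb EF_j$.

After the run, join two queries if their directions are within $\theta_j$, and call the connected components *$j$-clusters*. Let $N_j$ count the $j$-clusters containing a query that is not stopped at any of the levels $1,\dots,j$. In each such cluster, the first query to reach level $j$ is fresh. So $F_j\ge N_j$.

The queries counted by $D_j$ lie in distinct $(j-1)$-clusters, since those clusters have diameter at most $n\theta_{j-1}<\theta_j$. Each of these clusters is counted by $N_{j-1}$, and by (b) all its members are stopped at level $j$. At least $N_j$ other $(j-1)$-clusters contain a query that passes levels $1,\dots,j$. Hence $N_{j-1}\ge N_j+D_j$, and
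$$\mathbb EN_{j-1}\ge(1+p)\,\mathbb EN_j.$$
Since $N_0\le n$,
$$\mathbb EN_L\le n(1+p)^{-L}\le n\exp\big(-\Lambda(1-O(1/\ell))\big)=O(n/\sqrt R).$$
This proves (8).

If $n$ is a small constant multiple of $\sqrt R$, every deterministic agent fails on our random instance with probability at least $1/2$. Averaging over the coins of a randomized agent gives a fixed instance on which it does the same. □

Combining the two theorems gives the exact exponent.

**Corollary 1.** *If $\mu$ is standard Gaussian and $c\ln^3R\le\ln d\le R^{o(1)}$, the optimal worst-case regret of convex shaped search is $R^{1/2+o(1)}$.*

The last sentence of Theorem 2 also covers the graded reward $\sum_i1_{S_i}(x)$. Thus the barrier remains if the temporal sequence is replaced by one fixed, quasi-concave reward, in the spirit of Ng, Harada, and Russell (1999).

## Summary

We have separated two explanations for the success of shaping. The exponential speedup known for convex concepts depends on the dimension being limited. In high-dimensional Gaussian space, convexity guarantees a quadratic speedup, and no agent can guarantee more. A teacher can use only convex criteria, tighten them at any fixed gentle rate, and still reveal nothing about the direction of the target until it is too late.

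Two questions remain open. Our lower bound uses a dimension that is quasi-polynomial in $R$, whereas the known random-walk agent shows only that $d\ge R^{\Omega(1)}$ is necessary. Our upper bound uses the Gaussian measure, and we do not know whether it extends to the uniform measure on every convex starting set.

## References

Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. *Discrete & Computational Geometry*, **10**, 411–420.

Brascamp, H. J. & Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, **22**, 366–389.

Chen, X., De, A., Nadimpalli, S., Servedio, R. A., & Waingarten, E. (2024). Lower bounds for convexity testing. arXiv:2410.17958.

Chen, Y., Chewi, S., Salim, A., & Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. arXiv:2202.06386.

Chhabra, M., Jacobs, R. A., & Štefankovič, D. (2007). Behavioral shaping for geometric concepts. *Journal of Machine Learning Research*, **8**, 1835–1865.

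Chhabra, M., Stefankovic, D., & Jacobs, R. A. (2007). A theoretical model of behavioral shaping. *Proceedings of the Annual Meeting of the Cognitive Science Society*.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, **53**, 281–301.

Gopi, S., Lee, Y. T., & Liu, D. (2022). Private convex optimization via exponential mechanism. *Conference on Learning Theory*.

Klartag, B. & Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. *Symposium on Theory of Computing*.

Lee, Y. T., Shen, R., & Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *Conference on Learning Theory*.

Liu, Y. P., Peng, R., Stepin, A., & Tang, C. (2026). Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706.

Lovász, L. & Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, **30**, 307–358.

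Mukherjee, P., Parkinson, D., & Liddle, A. R. (2006). A nested sampling algorithm for cosmological model selection. *Astrophysical Journal*, **638**, L51–L54.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*. Berlin: Springer.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis*, **12**, 211–227.

Ng, A., Harada, D., & Russell, S. (1999). Policy invariance under reward transformations: Theory and application to reward shaping. *International Conference on Machine Learning*.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, **34**, 335–343.

Skinner, B. F. (1938). *The Behavior of Organisms.* New York: Appleton-Century-Crofts.

Vempala, S. S. (2026). A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215.

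Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge, UK: Cambridge University Press.
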